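# Polynomial-Time Adversarial Training for Mutual-Information Privacy of Strongly Log-Concave and Tilt-Stable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adversarial training can attain mutual-information privacy in high dimension, in polynomial time, without a model of the data. We assume that the law of the useful data in $\mathbb R^d$ is bounded by a constant multiple of an unknown *tilt-stable* measure. After scaling, such measures include strongly log-concave laws, bounded product laws and high-temperature Ising models. The sensitive attribute takes a fixed number of values and may depend on the data in any way. For every fixed $\varepsilon,\delta>0$, our procedure uses $\mathrm{poly}(d)$ samples and operations. It returns a mechanism with expected leakage at most $\varepsilon$ and mean squared error at most $\delta d+O(1)$. The adversary used in training is a softmax classifier with polynomial logits, and the mechanism selects among noisy copies of its input. The main tool is a dimension-free approximation theorem, which turns the variational *lower* bound on leakage into an *upper* bound once a little noise is added. In the strongly log-concave case, the exponent of $d$ has the optimal dependence on $\varepsilon$, up to a factor $O(\log\log(1/\varepsilon))$.

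## I. Introduction

This paper concerns releasing useful data $Y$ in a form $Z$ that says little about a sensitive attribute $X$. In the information-theoretic formulation [2], [3], one trades the leakage $I(X;Z)$ against the distortion between $Y$ and $Z$. A bound on leakage constrains every attacker, but optimizing it requires the joint distribution of the data.

Tripathy, Wang and Ishwar [1] proposed to learn the mechanism from samples. Their Privacy-Preserving Adversarial Networks (PPAN) train it against a network $Q$ that estimates the posterior of $X$. The method rests on the variational inequality [4]
$$H(X)+\mathbb E\log Q(X|Z)\le I(X;Z).\tag{1}$$
Their motivation was high-dimensional data, for which estimating a model first is intractable. Their evidence that the method works was experimental.

The difficulty in proving a guarantee is the direction of (1). Training lowers the left side over a limited family of adversaries, while privacy concerns the right side. Attributes removed by adversarial training can indeed be recovered by new classifiers [5]. If $X$ is an arbitrary function of $Y$, no adversary of polynomial size can even represent its posterior.

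We show that, for a nonparametric class of data, an adversary of polynomial size nevertheless suffices and training against it converges. The learned release is private against computationally unbounded attackers who know both the data distribution and the trained mechanism. The learner does not need to estimate the data distribution or to predict $X$ accurately from $Y$.

### A. Related Work

The general finite-sample guarantees known to us have exponential cost in our regime, where each of $d$ coordinates must be preserved to constant accuracy.

- Diaz et al. [6] give bounds that grow with the size of the data alphabet.
- Gitiaux and Rangwala [7] add Gaussian noise of variance $\sigma^2$ to an encoder whose output has norm at most $R$. Their bound carries the factor $\exp(R^2/2\sigma^2)$, and here $R^2$ is of order $d$.
- FARE [8] estimates the attribute in each cell of a finite encoder. By rate-distortion theory, standard Gaussian data require $e^{\Omega(d)}$ cells.

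These results are distribution-free, while ours needs an assumption on $Y$. Other guarantees require density estimates [9] or Gaussian mixture models [10], or concern linear erasure [11], [12]. We know of no earlier polynomial guarantee against all attackers for an arbitrary attribute of data drawn from an unknown nonparametric law.

Several ingredients are borrowed. Under the Gaussian measure, the Hermite expansion shows that noise makes a function nearly a low-degree polynomial (see [13]). General measures have no such expansion. Bizeul and Klartag [14] study the role of dimension-free polynomial approximation in learning under log-concave laws. Our approximation theorem adapts a monotonicity formula of Klartag and Putterman [15] and combines it with an iterated Poincaré inequality (as in [18]). We also use the heat-flow transport of [16], [17]. Covariance bounds on tilts, like our assumption, are common in the theory of sampling [19].

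That concentration of measure produces adversarial examples is shown in [21], and adversarial examples are used for attribute privacy in [22]. Averaging responses to a no-regret player is due to Freund and Schapire [23], and was applied to generative adversarial networks in [24].

### B. Contributions and Paper Outline

Section II defines the data class and the training procedure. Section III states the main result, Theorem 1, for both the full data and the useful data only observation models of [1]. It also states the approximation theorem (Proposition 1) and the resulting reversal of (1) (Proposition 2). The reversal applies as well to any neural mechanism that adds a bounded perturbation followed by Gaussian noise. Section IV gives a lower bound for all learners. The appendices contain the parameter choices and the proofs.

## II. Problem Formulation and Training Method

### A. Learning a Release Mechanism

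Let $X\in\{1,\dots,m\}$ and $Y\in\mathbb R^d$. A mechanism maps an observation $W$ randomly to a release $Z\in\mathbb R^d$. The observation is $W=(X,Y)$ (full data) or $W=Y$ (useful data only).

A learner receives independent copies of $(X,Y)$ and outputs a mechanism. Its leakage $I(X;Z)$ and distortion $\mathbb E|Y-Z|^2$ are evaluated on a fresh record, with the trained mechanism held fixed and public.

Logarithms are natural. The symbol $|\cdot|$ is the Euclidean norm of a vector or tensor, and $G,G',G_0,G_1,\dots$ are independent $\mathcal N(0,I_d)$ vectors. We write
$$\nu_s=\nu*\mathcal N(0,sI_d),\qquad T_sg(y)=\mathbb E\,g(y+\sqrt s\,G),$$
and $\|\cdot\|_s$ for the norm of $L^2(\nu_s)$. The polynomials of degree at most $k$ form the space $\mathcal P_k$. Real arithmetic, elementary functions and random draws have unit cost.

### B. The Data Class

A probability measure $\nu$ on $\mathbb R^d$ is **tilt-stable** if, for all $w\in\mathbb R^d$ and $b\ge0$, the measure $e^{\langle w,y\rangle-b|y|^2}\nu(dy)$ is finite and its normalization has covariance at most $I_d$. Examples include the following measures and their rotations.

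- *Strongly log-concave laws*, meaning densities $e^{-V}$ with $V(y)-|y|^2/2$ convex. This follows from the Brascamp–Lieb inequality [26].
- *Product laws on $[-1,1]^d$*, whose tilts are again such products.
- *Ising models* proportional to $\exp(\frac12\langle y,Jy\rangle+\langle h,y\rangle)$ on $\{\pm1\}^d$ with $0\preceq J\preceq(1-c)I_d$, after scaling by $\sqrt c$. Their covariance before scaling is at most $I_d/c$ for every $h$ [20].

For $\Lambda\ge1$, let $\mathcal D$ be the set of laws of $(X,Y)$ such that
$$P_Y\le\Lambda\nu\quad\text{for some tilt-stable $\nu$ whose mean has norm at most }\sqrt d.\tag{2}$$
Let $\mathcal D_{\rm lc}\subset\mathcal D$ be the subset in which $\nu$ can be taken strongly log-concave.

There is no assumption on $P_{X|Y}$, and the learner does not know $\nu$. For example, with $\Lambda=2$ the law $P_Y$ may be any such $\nu$ conditioned on an arbitrary set of probability one half.

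### C. Adversarial Training

The adversary has logits in $\mathcal P_k$:
$$Q_\phi(x|u)=\frac{\exp\langle\phi_x,\Phi(u)\rangle}{\sum_{x'}\exp\langle\phi_{x'},\Phi(u)\rangle},\qquad \Phi(u)=(1,u,u^{\otimes2},\dots,u^{\otimes k}),\qquad|\phi|\le B.$$

The **response** to an adversary $Q$ draws $N$ candidates
$$U_j=Y+\sqrt t\,G_0+\sqrt t\,G_j,\qquad j=1,\dots,N,$$
and outputs one of them, denoted $U$.

- With full data, it picks a candidate minimizing $Q(X|U_j)$.
- With useful data only, it picks a candidate whose vector $Q(\cdot|U_j)$ is closest to a stored target $c$ in the maximum norm. The target is $c=Q(\cdot|U')$, where $U'$ is the useful part of a separate training record plus $\mathcal N(0,2tI_d)$ noise.

Training starts at $\phi_1=0$. In round $i=1,\dots,n$, form the response $K_i$ to $Q_{\phi_i}$ and apply it to a new record $(x_i,y_i)$ to obtain $u_i$. Then update
$$\phi_{i+1}=\mathrm{Proj}_{|\phi|\le B}\big(\phi_i+\eta\nabla_\phi\log Q_{\phi_i}(x_i|u_i)\big).\tag{3}$$

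For each record, the **final mechanism** draws a secret uniform index $i$, applies $K_i$ to obtain $U$, and releases $Z=U+\sqrt t\,G'$.

## III. Privacy Guarantees

**Theorem 1** (Privacy in polynomial time). *Let $m\ge2$, $\Lambda\ge1$, $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1]$. Put $L=1$ for the class $\mathcal D_{\rm lc}$ and $L=e^{4/\delta}$ for the class $\mathcal D$. Define*
$$\ell=\begin{cases}\log(\Lambda m/\varepsilon),&W=(X,Y),\\ \log\Lambda+m\log(m/\varepsilon),&W=Y,\end{cases}\qquad A=\frac{2L^2\ell}{\delta^2},\qquad k=\lceil C_1A\log A\rceil.$$
*With the parameters of Appendix A, training and each release take at most $(dk)^{C_2k}$ operations, and training uses at most that many samples. For every law in the class, the final mechanism satisfies*
$$\mathbb E_{\rm training}\,I(X;Z)\le\varepsilon,\qquad \mathbb E|Y-Z|^2\le\delta d+C_3L\ell.$$
*The distortion bound holds for every outcome of training. The constants $C_1,C_2,C_3$ are universal.*

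The degree $k$ does not depend on $d$. Hence, at any fixed positive distortion per coordinate and for large $d$, the procedure comes within $\varepsilon$ of perfect privacy in polynomial time. In particular, it comes within $\varepsilon$ of the best mechanism designed with knowledge of the model.

A continuous attribute can be handled through an $m$-level quantization $\bar X$. Training on $\bar X$ gives $I(X;Z)\le I(\bar X;Z)+I(X;Y|\bar X)$, which is useful when the last term is small.

The proof has three ingredients. In each, $t\in(0,\frac14]$ and $\nu$ is as in (2). We take $L=e^{1/t}$, or $L=1$ if $\nu$ is strongly log-concave.

**Proposition 1** (Dimension-free polynomial approximation). *For every bounded measurable $g$ and every $k\ge1$,*
$$\min_{p\in\mathcal P_k}\|T_tg-p\|_{2t}\le\xi_k\|g\|_{3t},\qquad \xi_k:=\exp\left(-\frac{t(k+1)}{4L\log(1+eL(k+1))}\right).$$

For the Gaussian measure, the Hermite expansion gives the rate $e^{-\Theta(tk)}$. Proposition 1 obtains this rate for every strongly log-concave measure, up to a logarithm in the exponent. The proof first treats very large noise, where the Poincaré inequality suffices. An interpolation inequality then carries the estimate back to small noise.

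**Proposition 2** (The variational bound as an upper bound). *Let $\gamma\in(0,\frac12]$ and*
$$B=3\sqrt m\,\log(m/\gamma)\,(8d/t)^{k/2}.\tag{4}$$
*Let $(X,U)$ be any pair with $\|dP_U/d\nu_{2t}\|_{2t}^2\le M$, and let $Z=U+\sqrt t\,G'$ with $G'$ independent of $(X,U)$. Then*
$$I(X;Z)\le H(X)+\max_{|\phi|\le B}\mathbb E\log Q_\phi(X|U)+2\gamma+2\sqrt{mM}\,\log(m/\gamma)\,\xi_k.\tag{5}$$

Under (2), our responses and their mixtures satisfy the hypothesis with $M=\Lambda N$, because
$$P_U\le\sum_jP_{U_j}\le\Lambda N\nu_{2t}.\tag{6}$$

The hypothesis also holds for $U=Y+f_\theta(W,\text{seed})+\sqrt{2t}\,G$, where $f_\theta$ is any network with $|f_\theta|\le R$. A shift of length at most $R$ has a likelihood ratio with second moment at most $e^{R^2/2t}$. Mixing and marginalizing cannot increase this moment, so $M=\Lambda e^{R^2/2t}$ works. Thus (5) bounds the true leakage of such a PPAN mechanism, however it was trained.

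**Proposition 3** (The response defeats any given adversary). *Assume (2) and let $\gamma\in(0,\frac12]$. Put $\beta=\gamma^2/m^2$ and*
$$q=\begin{cases}\beta,&W=(X,Y),\\ \beta\,(\gamma/2m)^m,&W=Y,\end{cases}\qquad N=\big\lceil(2\Lambda/q)^{18L/t}\big\rceil.\tag{7}$$
*For every positive posterior estimate $Q$, the response satisfies*
$$H(X)+\mathbb E\log Q(X|U)\le3\gamma.$$
*When $W=Y$, the expectation includes the target $c$.*

Proposition 3 defeats one adversary at a time. The updates (3) make the average response defeat all the polynomial adversaries together, and Proposition 2 extends this to every attacker.

## IV. A Lower Bound for Gaussian Data

The exponent of $d$ in Theorem 1 must grow as $\varepsilon$ or $\delta$ decreases. This is so even if the learner knows $P_Y$, has unlimited time, and observes $X$ at release time.

**Proposition 4** (Sample size lower bound). *Fix $\delta\in(0,1)$ and an even $j\ge2$. For each $d$, let $Y\sim\mathcal N(0,I_d)$ and consider any learner using $n=o(d^j)$ samples. Suppose its expected distortion is at most $(\delta+o(1))d$, uniformly over binary attributes. Then*
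$$\liminf_{d\to\infty}\ \sup_{P_{X|Y}}\ \mathbb E_{\rm training}\,I(X;Z)\ge\frac{(1-\delta)^j}{33}.$$

Taking $n=0$ and $j=2$ shows that no mechanism chosen without data can give the guarantee of Theorem 1 for small $\varepsilon$. In general, a learner with that guarantee and $O(d^\alpha)$ samples must have
$$\alpha\ge\frac{\log(1/(33\varepsilon))}{\log(1/(1-\delta))}-2.$$
For $\mathcal D_{\rm lc}$ with $m,\Lambda,\delta$ fixed, Theorem 1 achieves $\alpha=O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$ as $\varepsilon\to0$. The bounds do not match in $\delta$. The lower bound is of order $\delta^{-1}$, while the upper bound is of order $\delta^{-2}\log(2/\delta)$ for $\mathcal D_{\rm lc}$ and $e^{O(1/\delta)}$ for $\mathcal D$.

## V. Conclusion

For data dominated by a tilt-stable measure, adversarial training with the log-loss objective of [1] hides any finite-valued attribute in the information-theoretic sense. Its cost is polynomial in the dimension when the other parameters are fixed.

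The exponent is too large for direct use, and the convergence proof does not cover gradient training of deep networks. The guarantee protects fresh records rather than the training set. The best dependence on $\delta$ and the extension to all log-concave laws are left open.

## Appendix A: Algorithm Parameters

Set $t=\delta/4$ and $\gamma=\varepsilon/10$. Take $k$ from Theorem 1, $B$ from (4) and $N$ from (7).

The log moment generating function of $\nu$ has Hessian at most $I_d$. Each centered coordinate of $\nu_{2t}$ is therefore sub-Gaussian with variance parameter at most $2$. With the bound on the mean in (2), Minkowski's inequality gives $\int|\Phi|^2d\nu_{2t}\le(C_0dk)^k$ for a universal $C_0$. Set
$$\Gamma^2=2\Lambda N(C_0dk)^k,\qquad n=\lceil(2B\Gamma/\gamma)^2\rceil,\qquad\eta=\frac B{\Gamma\sqrt n}.$$

## Appendix B: Proofs of Propositions

### A. Properties of the Smoothed Measure

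Write the density of $\nu_s$ as $\rho_s=e^{-V_s}$. Differentiating the convolution gives
$$\nabla^2V_s(z)=\frac{I_d}s-\frac{\Sigma_{s,z}}{s^2},$$
where $\Sigma_{s,z}$ is the covariance of the tilt of $\nu$ with $w=z/s$ and $b=1/(2s)$. In general $\Sigma_{s,z}\preceq I_d$. In the strongly log-concave case, Brascamp–Lieb gives $\Sigma_{s,z}\preceq\frac s{1+s}I_d$. Hence
$$\kappa(s)I_d\preceq\nabla^2V_s\preceq\frac{I_d}s,\qquad\kappa(s)=\begin{cases}\frac1{1+s},&\text{strongly log-concave case},\\[2pt] \frac1{1+s}-\frac1{s^2},&\text{general case}.\end{cases}$$
In both cases,
$$\exp\Big(-\int_s^{s'}\kappa\Big)\le L\,\frac{1+s}{1+s'}\qquad(t\le s\le s').\tag{8}$$

**Lemma 1.** *Let $s\ge t$ and $K=L(1+s)$. Under $\nu_s$, smooth square-integrable $f$ and $1$-Lipschitz $F$ satisfy*
$$\mathrm{Var}(f)\le K\,\mathbb E|\nabla f|^2,\qquad\Pr(F-\mathbb EF\ge r)\le e^{-r^2/2K}\quad(r\ge0).$$

*Proof.* The heat equation reads $\partial_s\rho_s+\mathrm{div}(\frac12\rho_s\nabla V_s)=0$. The field $\frac12\nabla V_s$ is globally Lipschitz, so its flow is invertible and carries $\nu_s$ to $\nu_{s'}$. Two trajectories satisfy $\frac d{ds}|z-z'|^2\ge\kappa(s)|z-z'|^2$. By (8), the inverse flow has squared Lipschitz constant at most $L(1+s)/(1+s')$.

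For large $s'$ we have $\kappa(s')>0$. The Bakry–Émery theorem [26] states that a density $e^{-V}$ with $\nabla^2V\succeq\kappa I_d\succ0$ satisfies both inequalities with constant $1/\kappa$. Transporting them back to $\nu_s$ gives the constant $L(1+s)/((1+s')\kappa(s'))$. Let $s'\to\infty$. ∎

For $f\in L^2(\nu_{2t})$ and $s>2t$, define
$$h_s(z)=\mathbb E\big[f(\tilde Y)\,\big|\,\tilde Y+\sqrt{s-2t}\,G=z\big],\qquad\tilde Y\sim\nu_{2t}.$$
The map $f\mapsto h_s$ is a contraction into $L^2(\nu_s)$, and
$$\int h_s\,g\,d\nu_s=\int f\,T_{s-2t}g\,d\nu_{2t}.\tag{9}$$

**Lemma 2** (Interpolation). *Let $s_0=2t<s_1<s_2$ and $\tau_i=\log(1+s_i)$. Then*
$$\|h_{s_1}\|_{s_1}\le\|f\|_{2t}^{1-\theta}\,\|h_{s_2}\|_{s_2}^{\theta},\qquad\theta=\frac{\tau_1-\tau_0}{L(\tau_2-\tau_0)}.$$

*Proof.* By density, assume that $f$ is smooth, compactly supported and nonzero. We first check that $h_s$ is then a Schwartz function, locally uniformly in $s>2t$, which justifies the calculus below.

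The function $h_s\rho_s$ is the convolution of $f\rho_{2t}$ with a Gaussian of variance $s-2t$. It and its derivatives are at most $\exp(-\frac{|z|^2}{2(s-2t)}+O(1+|z|))$ in absolute value. The Hessian bounds give $\rho_s\ge\exp(-\frac{|z|^2}{2s}-O(1+|z|))$ and $|\nabla V_s|=O(1+|z|)$. Derivatives of $V_s$ of order three and higher are scaled cumulants of tilts of $\nu$. They are bounded because these tilts are uniformly sub-Gaussian. This proves the claim.

Put
$$a(s)=\int h_s^2\,d\nu_s,\qquad E(s)=\int|\nabla h_s|^2d\nu_s.$$
We have $a(s)>0$ because Gaussian convolution is injective. Let $\mathcal G=\frac12\Delta-\nabla V_s\cdot\nabla$ and $\mathcal L=\Delta-\nabla V_s\cdot\nabla$. The heat equation and integration by parts give
$$\partial_sh_s=\mathcal Gh_s,\qquad\frac d{ds}\int F_s\,d\nu_s=\int(\partial_s-\mathcal G)F_s\,d\nu_s.$$
Direct differentiation gives
$$(\partial_s-\mathcal G)h_s^2=-|\nabla h_s|^2,\qquad(\partial_s-\mathcal G)|\nabla h_s|^2=-|\nabla^2h_s|^2-2\langle\nabla h_s,\nabla^2V_s\nabla h_s\rangle.$$
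In particular, $a'=-E$. Bochner's identity and the Cauchy–Schwarz inequality give
$$\int\big(|\nabla^2h_s|^2+\langle\nabla h_s,\nabla^2V_s\nabla h_s\rangle\big)d\nu_s=\int(\mathcal Lh_s)^2d\nu_s\ge\frac{E^2}a,$$
since $E=-\int h_s\,\mathcal Lh_s\,d\nu_s$. One copy of the curvature term remains, so $E'\le-E^2/a-\kappa E$. Therefore
$$(E/a)'\le-\kappa\,E/a.\tag{10}$$

Let $\lambda(\tau)=-\log a(e^\tau-1)$, so that $\lambda'=(1+s)E/a\ge0$. By (8) and (10), $\lambda'(\tau')\le L\lambda'(\tau)$ whenever $\tau_0<\tau\le\tau'$.

Write $\lambda_i=\lambda(\tau_i)$ for $i=1,2$, and $\lambda_0=-\log\|f\|_{2t}^2\le\lambda(\tau_0+)$. Average the derivative inequality over $\tau\in(\tau_0,\tau_1)$ and integrate over $\tau'\in(\tau_1,\tau_2)$:
$$\lambda_2-\lambda_1\le L\,\frac{\tau_2-\tau_1}{\tau_1-\tau_0}(\lambda_1-\lambda_0).$$
Since $L\ge1$, this implies $\theta(\lambda_2-\lambda_0)\le\lambda_1-\lambda_0$, which is the assertion. ∎

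### B. Proof of Proposition 1

For $g$ bounded or polynomial, Parseval's identity for the Hermite expansion of $g(y+\sqrt S\,\cdot)$ reads
$$\sum_{j\ge0}\frac{S^j}{j!}\,|\nabla^jT_Sg(y)|^2=T_S(g^2)(y).\tag{11}$$

Let $f$ be orthogonal to $\mathcal P_k$ in $L^2(\nu_{2t})$, with $\|f\|_{2t}=1$. Put $r=k+1$, $K=L(1+2t)$ and $S=eKr$.

*Large noise.* For bounded $g$, let $u=T_Sg$. Choose $p\in\mathcal P_k$ such that $\int\nabla^j(u-p)\,d\nu_{2t}=0$ for $j=0,\dots,k$. This is done by fixing its homogeneous parts in decreasing order of degree. Apply the Poincaré inequality of Lemma 1 entrywise, $r$ times, and then (11):
$$\|u-p\|_{2t}^2\le K^r\int|\nabla^ru|^2d\nu_{2t}\le\frac{K^rr!}{S^r}\|g\|_{2t+S}^2\le e^{-r}\|g\|_{2t+S}^2.$$
By (9) and orthogonality,
$$\int h_{2t+S}\,g\,d\nu_{2t+S}=\int f\,(u-p)\,d\nu_{2t}\le e^{-r/2}\|g\|_{2t+S}.$$
Bounded functions are dense, so $\|h_{2t+S}\|_{2t+S}\le e^{-r/2}$.

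*Small noise.* Apply Lemma 2 with $s_1=3t$ and $s_2=2t+S$. Here
$$\tau_1-\tau_0\ge\frac t{1+3t}\ge\frac t2,\qquad\tau_2-\tau_0=\log(1+eLr).$$
Hence $\|h_{3t}\|_{3t}\le e^{-\theta r/2}\le\xi_k$. By (9), every bounded $g$ satisfies $\int f\,T_tg\,d\nu_{2t}\le\xi_k\|g\|_{3t}$. The supremum of the left side over all such $f$ is the distance from $T_tg$ to $\mathcal P_k$. ∎

### C. Proof of Proposition 2

Let $P(x|z)$ be the true posterior of $X$ given $Z$. Define
$$g_x(z)=\log\big((1-\gamma)P(x|z)+\gamma/m\big),\qquad u_x=T_tg_x.$$
Then $|g_x|\le\log(m/\gamma)$ and
$$\mathbb E\,u_X(U)=\mathbb E\,g_X(Z)\ge-H(X|Z)-2\gamma.$$
Jensen's inequality gives $\sum_xe^{u_x}\le T_t\sum_xe^{g_x}=1$. The softmax classifier with logits $(u_x)$ therefore has expected log-likelihood at least $-H(X|Z)-2\gamma$ on $(X,U)$.

Let $p_x$ be the orthogonal projection of $u_x$ onto $\mathcal P_k$ in $L^2(\nu_{2t})$. Replacing the logits $(u_x)$ by $(p_x)$ changes each log-probability by at most $2\max_x|u_x-p_x|$. By Cauchy–Schwarz and Proposition 1,
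$$\mathbb E\max_x|u_x(U)-p_x(U)|\le\sqrt M\Big(\sum_x\|u_x-p_x\|_{2t}^2\Big)^{1/2}\le\sqrt{mM}\,\log(m/\gamma)\,\xi_k.$$
This proves (5), provided the coefficients of $(p_x)$ have norm at most $B$.

To check this, fix a nonzero $p\in\mathcal P_k$. In the Hermite basis of $\mathcal N(y,2tI_d)$, differentiating $j$ times multiplies the squared norm of the degree-$i$ component by $i(i-1)\cdots(i-j+1)/(2t)^j$. Averaging over $y\sim\nu$ gives
$$\int\frac{|\nabla^jp|^2}{(j!)^2}\,d\nu_{2t}\le\binom kj(2t)^{-j}\,\|p\|_{2t}^2.\tag{12}$$

Taylor's formula at any point $y$ is $p(z)=\sum_j\langle\nabla^jp(y)/j!,(z-y)^{\otimes j}\rangle$. Expanding the powers shows that the coefficient vector $v=(\nabla^jp(0)/j!)_{j\le k}$ satisfies
$$|v|\le\sum_{j\le k}\frac{|\nabla^jp(y)|}{j!}(1+|y|)^j.$$
Since $\int|y|^2d\nu_{2t}\le\frac52d$, the ball $|y|\le2\sqrt d$ has $\nu_{2t}$-measure at least $3/8$. Average the last inequality over this ball. The Hermite calculation behind (12) in fact gives an additional factor $1/j!$ on its right side. Keeping that factor and applying Cauchy–Schwarz,
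$$|v|\le\sqrt{\tfrac83}\,\|p\|_{2t}\sum_{j\le k}\frac1{\sqrt{j!}}\binom kj^{1/2}\Big(\frac{9d}{2t}\Big)^{j/2}\le\sqrt{\tfrac{8e}3}\,\|p\|_{2t}\Big(1+\frac{9d}{2t}\Big)^{k/2}\le3\|p\|_{2t}\Big(\frac{8d}t\Big)^{k/2}.$$
Finally, $\|p_x\|_{2t}\le\log(m/\gamma)$ for each of the $m$ logits, which gives (4). ∎

### D. Proof of Proposition 3

Let $\pi\le\Lambda\nu_{2t}$ be the law of one candidate. We first show that every measurable set $S$ satisfies
$$\pi(S)\ge q\quad\Longrightarrow\quad\Pr(\text{no candidate lies in }S)\le q.\tag{13}$$

Put $a=q/(2\Lambda)$ and $S_0=\{y:T_t1_S(y)\ge a\}$. Since $\int T_t1_S\,d\nu_t=\nu_{2t}(S)\ge2a$, we have $\nu_t(S_0)\ge a$.

Let $F$ be the distance to $S_0$ and let $r=2\sqrt{L\log(1/a)}$. Apply Lemma 1 to $\nu_t$, where $K\le2L$. The tail bound for $-F$ gives $\mathbb EF\le r$. The tail bound for $F$ then gives $\nu_t(F>2r)\le a$. Thus $Y_0=Y+\sqrt t\,G_0$ lies within $2r$ of $S_0$, except with probability at most $\Lambda a=q/2$.

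Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$T_t1_S(y')^2\le T_t1_S(y)\,e^{|y-y'|^2/t}.$$
So, given such a $Y_0$, the candidates lie in $S$ independently, each with probability at least $a^2e^{-4r^2/t}\ge a^{17L/t}$. As $N\ge a^{-18L/t}$, they all miss with probability at most $e^{-1/a}\le q/2$. This proves (13).

Next we construct a vector $(r_x)$, independent of $X$, such that
$$\frac\gamma m\le r_x\le1,\qquad\sum_xr_x\le1+2\gamma,\qquad\Pr\big(Q(X|U)>r_X\big)\le m\beta.\tag{14}$$

*Full data.* Let $\bar Q_x=\int Q(x|u)\,\pi(du)$ and $r_x=\min\{1,(1+\gamma)\bar Q_x+\gamma/m\}$. By Markov's inequality, $\{u:Q(x|u)\le r_x\}$ has $\pi$-measure at least $\gamma/(1+\gamma)\ge q$. By (13), all $m$ of these sets contain a candidate, except with probability at most $m\beta$. The selection rule gives (14).

*Useful data only.* Let $r_x=\min\{1,c_x+\gamma/m\}$. Partition $[0,1]^m$ into at most $(2m/\gamma)^m$ cubes of side at most $\gamma/m$. The target $c$ has the law of $Q(\cdot|U_1)$ and is independent of the record and its candidates. Cubes of mass less than $q$ under this law have total mass at most $\beta$. If $c$ lies in any other cube, then (13) shows that some $Q(\cdot|U_j)$ lies in that cube, except with probability at most $q\le\beta$. In that event the selected vector is within $\gamma/m$ of $c$. Since $2\le m$, this gives (14).

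By (14),
$$\log Q(X|U)\le\log r_X+\log(m/\gamma)\,1\{Q(X|U)>r_X\}.$$
Gibbs' inequality gives $\mathbb E\log r_X\le-H(X)+\log(1+2\gamma)$. Also $m\beta\log(m/\gamma)\le\gamma$. Adding the two bounds proves the proposition. ∎

### E. Proof of Proposition 4

Let $D\sim d^j/j!$ be the dimension of the space of spherical harmonics of degree $j$. Let $\psi(y)\in\mathbb R^D$ list an orthonormal basis of this space, evaluated at $y/|y|$ and divided by $\sqrt D$. Assign a fixed direction to the zero vector. Orthonormality and the addition formula give
$$|\psi|=1,\qquad\mathbb E\,\psi(Y)\psi(Y)^\top=I_D/D,\qquad\langle\psi(y),\psi(z)\rangle=C_{j,d}(\cos\angle(y,z)).$$
The normalized Gegenbauer polynomial $C_{j,d}(r)$ tends to $r^j$ uniformly on $[-1,1]$ as $d\to\infty$.

For $w\in\mathbb R^D$, define $X\in\{\pm1\}$ by
$$\mathbb E[X|Y=y]=f_w(y):=\tfrac12\sin\langle w,\psi(y)\rangle.$$
In $L^2(P_Y)$ we have $\|f_w-f_{w'}\|^2\le|w-w'|^2/(4D)$.

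Draw the parameter as $\omega\sim\mathcal N(0,I_D)$, and let $\Theta$ consist of the training set and the learner's randomness. Only the $n$ labels depend on $\omega$, so $I(\omega;\Theta)\le n$. Talagrand's inequality [27] states that $W_2^2(\mu,\mathcal N(0,I_D))\le2\,\mathrm{KL}(\mu\|\mathcal N(0,I_D))$. Applied conditionally on $\Theta$, it yields a standard Gaussian $\omega'$, independent of $\Theta$, with
$$\mathbb E\|f_\omega-f_{\omega'}\|^2\le\frac n{2D}=o(1).\tag{15}$$

Given $\Theta$, let $R$ denote expectation for $(X,Y,Z)$ when the learned mechanism is fed a fair sign $X$ independent of $Y$. The true law has density $1+Xf_\omega(Y)$ with respect to this law. Put $v(Z)=R[\psi(Y)|Z]$.

*Small distortion makes $v$ large.* We have $|Y-Z|^2\ge|Y|^2\sin^2\angle(Y,Z)$, and $|Y|^2/d\to1$ in $L^1$. Hence $\mathbb E\cos^2\angle(Y,Z)\ge1-\delta-o(1)$. Since $j$ is even, Jensen's inequality gives
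$$\mathbb E\langle\psi(Y),\psi(Z)\rangle\ge(1-\delta)^{j/2}-o(1).$$
The left side differs from $\mathbb E\,R\langle\psi(Y),\psi(Z)\rangle$ by $\mathbb E\,R[Xf_\omega(Y)\langle\psi(Y),\psi(Z)\rangle]$. With $\omega'$ in place of $\omega$, this term vanishes because $f_w$ is odd in $w$. By (15) it is therefore $o(1)$. Since $R\langle\psi(Y),\psi(Z)\rangle\le R|v(Z)|$, we obtain
$$\mathbb E\,R|v(Z)|^2\ge(1-\delta)^j-o(1).\tag{16}$$

*Large $v$ forces leakage.* Let $F(w)=R\big[R[X+f_w(Y)|Z]^2\big]$. Under the attribute $w$, the density of $Z$ relative to its law under $R$ is at most $3/2$. The posterior mean of $X$ is $R[X+f_w(Y)|Z]$ divided by that density. Pinsker's inequality gives
$$I(X;Z)\ge\tfrac12\mathrm{Var}\big(\mathbb E[X|Z]\big)\ge\tfrac13F(w)-\tfrac12\big(\mathbb E_Yf_w(Y)\big)^2.$$
The function $w\mapsto\mathbb E_Yf_w(Y)$ is odd and $(4D)^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, the last term averages to $o(1)$.

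By (15) and boundedness, $\mathbb EF(\omega)=\mathbb EF(\omega')+o(1)$. Gaussian integration by parts gives $\mathbb E[\omega'f_{\omega'}(y)]=\psi(y)/(2\sqrt e)$. Bessel's inequality for the coordinates of $\omega'$, at fixed $(\Theta,Z)$, then gives
$$\mathbb EF(\omega')\ge\frac1{4e}\,\mathbb E\,R|v(Z)|^2.$$
With (16), the leakage averaged over $\omega$ is at least $(1-\delta)^j/(12e)-o(1)$. Finally, $12e<33$. ∎

## Appendix C: Proof of Theorem 1

*Convergence of training.* Let $F_i(\phi)=\mathbb E\log Q_\phi(X|U)$, where $U$ is produced by $K_i$ from a fresh record. This function is concave. Conditionally on the earlier rounds and on $K_i$, the gradient $g_i$ in (3) has mean $\nabla F_i(\phi_i)$. Also $|g_i|^2\le2|\Phi(u_i)|^2$, so (6) gives $\mathbb E|g_i|^2\le\Gamma^2$.

We use the standard stochastic gradient argument [25]. For $|\phi|\le B$, telescoping $|\phi_i-\phi|^2$ gives
$$\sum_i\langle g_i,\phi-\phi_i\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_i|g_i|^2.$$
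The errors $e_i=\nabla F_i(\phi_i)-g_i$ are martingale differences. Hence $\mathbb E\sum_i\langle e_i,\phi_i\rangle=0$ and $\mathbb E\max_{|\phi|\le B}\sum_i\langle e_i,\phi\rangle\le B\Gamma\sqrt n$. By concavity,
$$\mathbb E\max_{|\phi|\le B}\frac1n\sum_i\big(F_i(\phi)-F_i(\phi_i)\big)\le\frac{2B\Gamma}{\sqrt n}\le\gamma.$$
Proposition 3 gives $H(X)+\mathbb EF_i(\phi_i)\le3\gamma$ in every round. Therefore
$$H(X)+\mathbb E\max_{|\phi|\le B}\frac1n\sum_iF_i(\phi)\le4\gamma.\tag{17}$$

*Leakage.* The average in (17) is the log-likelihood of $Q_\phi$ on the intermediate output $U$ of the final mechanism. Apply Proposition 2, with $M=\Lambda N$, to each outcome of training:
$$\mathbb E_{\rm training}\,I(X;Z)\le6\gamma+2\sqrt{m\Lambda N}\,\log(m/\gamma)\,\xi_k.$$
By (7), $\log N=O(L\ell/t)$. The last term is therefore at most $\gamma$ once
$$\frac{k+1}{\log(1+eL(k+1))}\ge CA$$
for a suitable universal $C$. Since $A\ge\max\{2,L\}$, this holds when $C_1$ is large enough. The expected leakage is then at most $7\gamma\le\varepsilon$.

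*Distortion.* Each $(G_0+G_j)/\sqrt2$ is standard Gaussian, and $\mathbb Ee^{|G|^2/4}=2^{d/2}$. Jensen's inequality gives
$$\mathbb E\max_{j\le N}|G_0+G_j|^2\le8\log\big(N2^{d/2}\big)\le3d+8\log N.$$
The final noise is independent and centered. Whatever the selection rule,
$$\mathbb E|Y-Z|^2\le t\,(4d+8\log N)=\delta d+O(L\ell).$$

*Cost.* The quantities $m,\Lambda,N,1/\gamma$ are $e^{O(k)}$, and $1/t=O(k)$. Hence $B$, $\Gamma$, $n$ and the dimension of $\phi$ are all $(dk)^{O(k)}$. Training uses at most $2n$ records. Each round and each release evaluates the adversary at most $N+1$ times. ∎
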